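# A Gács–Körner Theorem for Additive Common Parts, and Matching Conditions for Multiple-Access Channels with Group-Structured Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any number of terminals observe an arbitrary finite memoryless source and apply local block maps. We determine the exact rate at which they can generate uniformly distributed codewords of a given linear code or, more generally, of a subgroup of a product of finite groups. The formula is single-letter and has an exponential strong converse. The Gács–Körner theorem is the case of the repetition code. We then consider lossless transmission over a Multiple-Access Channel (MAC). We find the optimal bandwidth ratio among all codes whose input statistics approach the uniform distribution on a subgroup. When this distribution is the unique input achieving the cooperative capacity, we obtain a necessary and sufficient condition for a source to attain that capacity, with no restriction on the code.

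## I. Introduction

Encoders that cannot communicate can still correlate their outputs if their observations are correlated. Cover, El Gamal and Salehi (CES) [1] used this fact to improve on separate source and channel coding over a MAC. Their scheme gives a special role to the common part of the sources. The theorem of Gács and Körner [2], [3] explains why: no block processing extracts common randomness at a higher rate. Dueck [4] showed that the CES conditions are not necessary. Further sufficient conditions appear in [5], and necessary conditions in [6], [7].

With three or more encoders, the outputs can satisfy a linear relation without any two of them being equal. Linear codes were used for distributed computation in [8], [9]. Heidari, Shirani and Pradhan [10] introduced the *$q$-additive common part*, a triple of single-letter functions of the sources with $T_3=T_1\oplus_qT_2$. They showed that encoding it linearly improves on the CES scheme. Heidari and Pradhan [11] developed this idea. They also proved optimality for one channel and one symmetric family of sources, using the cooperative capacity as the converse.

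These works leave a basic question open. Is the additive common part only an ingredient of one scheme, or does it limit every scheme? Long nonlinear block codes might produce linear relations that cannot be seen in a single letter.

In this work we prove that it limits every scheme. The following results hold for any number of users and any finite memoryless source. The groups are finite and need not be Abelian.

1. If local block maps satisfy a group relation on a set of probability $\delta$, then on a subset of probability at least $\delta^c$ their outputs are determined by single-letter common parts. The exponent $c$ depends only on the source (Theorem 1).
2. The rate at which uniform codewords of a group code can be generated is a minimum of normalized entropies of these common parts (Theorem 2).
3. For every MAC, we give necessary conditions and sufficient conditions that coincide when the input statistics approach the uniform distribution on a subgroup (Theorem 3). For two classes of channels this gives results on unrestricted codes: an exact criterion for full cooperation, and the optimal rate to within a constant (Corollaries 2 and 3).
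4. Over a noiseless adder MAC on a prime field, a function can be computed at the cooperative rate if and only if it is equivalent to a sum of local vector-valued functions (Corollary 4).

The main contribution is the converses. The codes follow the ideas of [8], [10], [11]. Conditions indexed by subgroups are familiar from [12], [13], where the converses concern group codes. Here the converses place no algebraic restriction on the encoders. For the relation of equality, robust forms of the Gács–Körner theorem are known; see [14], [15].

The closest technical work is in complexity theory. There, additive common parts are called Abelian embeddings, and Bhangale, Khot and Minzer [16] combine them into a "master embedding." In [17], functions that sum to zero with non-negligible probability are reduced to functions of the master embedding, for three players and sources with no embedding into the integers. This is the nearest precursor of Theorem 1 known to us. It was used to prove parallel repetition for XOR games. Braverman and Minzer [18] removed both restrictions from that repetition theorem using Cauchy–Schwarz and tensorization, which are also our tools. See [19] for general games. These repetition theorems bound winning probabilities, whereas our results determine coding rates.

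Section II contains the definitions. Section III extends the Gács–Körner theorem, and Section IV treats the MAC. Section V works out an example, and Section VI concludes. Full proofs are in the appendices.

## II. Preliminaries and Problem Statement

### A. Notations

All alphabets are finite, logarithms are binary, and $h$ is the binary entropy function. We write $[d]=\{1,\dots,d\}$. Sequences are in bold, and $\mathbf s(t)$ is the $t$th letter of $\mathbf s$. A map defined on letters acts on sequences letter by letter. Two random variables are *equivalent* if each is a function of the other.

The source $S=(S_1,\dots,S_k)$ has Probability Mass Function (PMF) $P$ with support $\Sigma$. The block $\mathbf S\in\Sigma^n$ has PMF $P^n$, and terminal $i$ observes $\mathbf S_i$. A map $f=(f_1,\dots,f_k)$ on $\Sigma^n$ is *local* if each $f_i(\mathbf s)$ depends only on $\mathbf s_i$. Encoders are deterministic. Randomness of finite rate can be counted as part of the source.

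### B. MAC with Correlated Sources

A memoryless MAC has input $X=(X_1,\dots,X_k)$ in $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_k$ and transition law $W(y|x)$. An $(n,m)$ code consists of a local map $f:\Sigma^n\to\mathcal X^m$ and a decoder that estimates $\mathbf S$ from the output $\mathbf Y$. With $\mathbf X=f(\mathbf S)$, the *input statistics* of the code are
$$Q_f(x)=\frac1m\sum_{l=1}^m\Pr\{\mathbf X(l)=x\}.$$

**Definition 1.** A ratio $\kappa$ is *achievable* if there is a sequence of codes with $n\to\infty$, $m/n\to\kappa$ and vanishing error probability. The infimum of the achievable ratios is $\kappa^*$.

By a diagonal argument, $\kappa^*$ is achievable when it is finite. The *cooperative capacity* is $I^*=\max I(X;Y)$, taken over all joint input PMFs. If $I^*>0$, then $\kappa^*\ge H(S)/I^*$. When equality holds, we say that the source *attains full cooperation*.

### C. Common Parts

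Let $G=G_1\times\dots\times G_k$ be a product of finite groups, and let $C$ be a subgroup of $G$. Throughout, $K$ denotes a normal subgroup of $C$. Let $\Phi$ be the set of local maps $\varphi:\Sigma\to G$ that take values in $C$. It is a finite group under pointwise multiplication, and it contains the constant maps into $C$.

**Definition 2.** The *common part of $S$ associated with $(C,K)$* is $T_K=T_K(S)$, where
$$T_K(s)=\big(\varphi(s)K\big)_{\varphi\in\Phi}.$$

Thus $T_K$ lists, modulo $K$, all single-letter solutions of the relation $C$. It involves no auxiliary random variables. For a linear code it is found by Gaussian elimination.

**Example 1.** If $C$ is the binary repetition code and $K=\{0\}$, then $T_K$ is equivalent to the Gács–Körner common part.

Now let $q$ be prime and $C=\{x\in\mathbb F_q^3:x_1+x_2+x_3=0\}$. Up to a sign, the elements of $\Phi$ are the $q$-additive common parts of [10], with degenerate ones included. Put
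$$T_i=\big(\varphi_i(S_i)\big)_{\varphi\in\Phi},\qquad i=1,2,3. \tag{1}$$
For $K=\{0\}$, the variable $T_K$ is equivalent to $(T_1,T_2)$. For $K=\{x\in C:ax_1+bx_2=0\}$, it is equivalent to $aT_1+bT_2$.

## III. An Extension of the Gács–Körner Theorem

All our converses rest on the following theorem.

**Theorem 1.** *For every source $P$ there is a constant $c=c(P)\ge1$ with the following property. Let $G,C,K,n,m$ be arbitrary. Let $f:\Sigma^n\to G^m$ be local, and suppose that $f(\mathbf s)\in C^m$ for all $\mathbf s$ in a set $A$. Then there is a set $A^*\subseteq A$ with*
$$P^n(A^*)\ge P^n(A)^c$$
*on which the coset $f(\mathbf s)K^m$ is a function of $T_K(\mathbf s)$.*

*Outline of the proof.* If $A=\Sigma^n$, fix all letters but one. Each output coordinate is then an element of $\Phi$, and the claim follows. A set of exponentially small probability, however, need not contain two sequences that are close to each other. We therefore replace the sequences that differ in one letter by formal products of elements of $A$. Repeated use of Cauchy–Schwarz shows that suitable products are plentiful. Since $C$ is a group, evaluating $f$ on them still gives elements of $\Phi$. The proof is in Appendix A. ∎

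The entropy form below allows a helper who sees all the sources to send a message $J$ to every terminal.

**Corollary 1.** *Let $J$ be any function of $\mathbf S$. For each value $j$, let $f^j:\Sigma^n\to G^{m_j}$ be a local map that takes values in $C^{m_j}$ on the event $\{J=j\}$. Put $F=f^J(\mathbf S)K^{m_J}$ and $\mathbf T_K=T_K(\mathbf S)$. Then*
$$H(J,F\mid\mathbf T_K)\le c\,H(J).$$

The proof is in Appendix B. We next determine the rate at which the terminals can generate codewords of $C$.

**Theorem 2.** *Let $C$ be nontrivial, and define*
$$R^*=\min_{K\ne C}\frac{H(T_K)}{\log|C/K|}.$$
*Fix $R>0$ and let $m=\lceil nR\rceil$.*

1. *If $R<R^*$, there are local maps $f:\Sigma^n\to C^m$ for which the total variation distance between the law of $f(\mathbf S)$ and the uniform PMF on $C^m$ tends to zero.*
2. *If $R>R^*$, there is $\alpha>0$ such that, for all large $n$ and all local $f:\Sigma^n\to G^m$, this distance is at least $1-2^{-\alpha n}$. This remains true if every terminal is also given a function $J(\mathbf S)$ with at most $2^{\alpha n}$ values.*

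*Outline of the proof.* The converse follows from Theorem 1. The direct part uses the following ensemble.

**Codebook Generation.** Let $\Psi_n$ be the group of maps $\Sigma^n\to C$ generated, under pointwise multiplication, by the maps $\mathbf s\mapsto\varphi(\mathbf s(t))$ with $\varphi\in\Phi$ and $t\in[n]$. All its elements are local. Draw $\psi_1,\dots,\psi_m$ independently and uniformly from $\Psi_n$.

**Encoding.** Terminal $i$ outputs the $i$th component of $f(\mathbf s)=(\psi_1(\mathbf s),\dots,\psi_m(\mathbf s))$.

The analysis is in Appendix C. ∎

**Remark 1.** If $C$ is Abelian, each $\psi_l$ has the form $\sum_t\varphi_{l,t}(\mathbf s(t))$. Hence linear encoding of the single-letter common parts is optimal among all block maps. For the zero-sum code of Example 1,
$$R^*\log q=\min\Big\{\tfrac12H(T_1,T_2),\ \min_{(a,b)\ne(0,0)}H(aT_1+bT_2)\Big\}.$$

**Remark 2.** The message $J$ may be the transcript of an interactive protocol. So $o(n)$ bits of communication do not increase $R^*$.

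## IV. Necessary and Sufficient Conditions

Consider any MAC. Choose subsets $G_i\subseteq\mathcal X_i$, give each a group structure, and choose a subgroup $C$ of their product. For $x\in\mathcal X$, let $[x]_K=xK$ if $x\in C$, and let $[x]_K=*$ otherwise. For an input PMF $Q$, put
$$I_K(Q)=I(X;Y\mid[X]_K).$$
Let $Q_C$ be the uniform PMF on $C$, and write $I_K=I_K(Q_C)$. We assume $H(S)>0$, and set
$$\mathcal K=\{K:H(S|T_K)>0\}.$$
This set contains $C$, because $T_C$ is constant.

**Theorem 3.** *The following hold for every source, MAC and subgroup $C$ as above.*

1. *If $H(S|T_K)<\kappa I_K$ for all $K\in\mathcal K$, then $\kappa$ is achieved by codes whose inputs lie in $C$ and whose input statistics tend to $Q_C$.*
2. *If $\kappa$ is achieved by any codes whose input statistics tend to $Q$, then for all $K$,*
$$H(S|T_K)\le\kappa\big[I_K(Q)+c\,h(Q(C))\big]. \tag{2}$$

*Consequently, the infimum of the ratios achievable with input statistics tending to $Q_C$ is*
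$$\max_{K\in\mathcal K}\frac{H(S|T_K)}{I_K},$$
*where a zero denominator gives $+\infty$.*

*Outline of the proof.* Part 2 follows from Corollary 1, with $J$ marking the channel uses at which the input leaves $C$. Part 1 uses the following scheme.

**Codebook Generation and Encoding.** Use the ensemble of Theorem 2 with $m=\lceil\kappa n\rceil$.

**Decoding.** Choose $\gamma>0$ such that $H(S|T_K)+2\gamma\le\kappa I_K$ for all $K\in\mathcal K$. For $x\in C$, let $W_K(y|x)=|K|^{-1}\sum_{u\in K}W(y|xu)$. The decoder looks for a unique $\mathbf s'\in\Sigma^n$ such that, for all $K\in\mathcal K$,
$$P^n\big(\mathbf s'\mid T_K(\mathbf s')\big)\,W^m\big(\mathbf y\mid f(\mathbf s')\big)>2^{n\gamma}\,W_K^m\big(\mathbf y\mid f(\mathbf s')\big). \tag{3}$$

Both parts are proved in Appendix D. ∎

The next three results impose no restriction on the codes. They are proved in Appendix E.

**Corollary 2 (full cooperation).** *Suppose that $I^*>0$ and that $Q_C$ is the unique input PMF achieving $I^*$. Then a source attains full cooperation if and only if, for $X\sim Q_C$ and every $K$,*
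$$\frac{H(T_K)}{H(S)}\ge\frac{I([X]_K;Y)}{I^*}. \tag{4}$$

In words, the share of the source entropy in each common part must be at least the share of the capacity carried by the corresponding quotient of the input.

**Corollary 3 (constant gap).** *Suppose that $W(\cdot|x)$ is the same for all $x\notin C$. Suppose also that for $x\in C$ the output is $\lambda(x)N$, where $\lambda$ is a homomorphism from $C$ to a finite group and $N$ is independent noise in that group. Then the optimal number of source letters per channel use satisfies*
$$0\le\frac1{\kappa^*}-\min_{K\in\mathcal K}\frac{I_K}{H(S|T_K)}\le c',$$
*where $c'$ depends only on $P$, and not on the groups or the noise.*

The last corollary is a converse to the computation codes of [9]. Here the decoder needs only a function $V=v(S)$ of each source letter, with vanishing block error probability.

**Corollary 4 (computation).** *Let $q$ be prime, let the channel be $Y=X_1+\dots+X_k$ over $\mathbb F_q$, and let $H(V)>0$. The cooperative ratio $H(V)/\log q$ is achievable if and only if $V$ is equivalent to $\sum_i\varphi_i(S_i)$ for some $\ell$ and some maps $\varphi_i$ with values in $\mathbb F_q^\ell$.*

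## V. Improvements over the Cut-Set Bound

We apply Corollary 2 to the channel of [11, Example 2]. There, the optimal performance was determined when $S_1,S_2$ are independent and identically distributed bits and $S_3=S_1\oplus S_2$. We decide full cooperation for every source.

**Example 2.** The three inputs are binary, and $C=\{x:x_1\oplus x_2\oplus x_3=0\}$. If $x\in C$, the output is $(x_1\oplus N_1,x_2\oplus N_2)$, where $N_1,N_2$ are independent Bernoulli$(\delta)$ variables and $0\le\delta<1/2$. Otherwise the output is a uniform pair of bits.

Here $H(Y)\le2$ and $H(Y|X)\ge2h(\delta)$, and both are equalities exactly when $X\sim Q_C$. So $I^*=2-2h(\delta)$, and Corollary 2 applies. Under $Q_C$,
$$I(X_1;Y)=I(X_2;Y)=1-h(\delta),\qquad I(X_3;Y)=1-h\big(2\delta(1-\delta)\big).$$
Define $T_1,T_2,T_3$ by (1) with $q=2$. An arbitrary source attains full cooperation if and only if
$$H(T_1,T_2)=H(S),\qquad \min_{i=1,2}\frac{H(T_i)}{H(S)}\ge\frac12,\qquad \frac{H(T_3)}{H(S)}\ge\frac{1-h(2\delta(1-\delta))}{2-2h(\delta)}. \tag{5}$$
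The last threshold is at most $1/2$.

**Example 3.** With probability $1-\epsilon$, let $S$ be a uniform permutation of $(0,1,2)$. With probability $\epsilon$, let $S$ be uniform on $\{(0,0,0),(1,1,1),(2,2,2)\}$.

For every $\epsilon$, any two components determine the third, and $H(S_i)=\log3\ge H(S)/2$. Therefore, on the channel of Example 2, all the cut-set conditions
$$H(S|S_{\mathcal A})\le\kappa\,I(X;Y|X_{\mathcal A}),\qquad\mathcal A\subseteq\{1,2,3\},$$
hold with $X\sim Q_C$ and $\kappa=H(S)/I^*$.

Let $\epsilon=0$. For each $a$, the map
$$\big(\mathbb 1\{s_1=a\},\ \mathbb 1\{s_2=a\},\ \mathbb 1\{s_3\ne a\}\big)$$
belongs to $\Phi$. So $T_i$ is equivalent to $S_i$, and (5) holds.

Now let $0<\epsilon<1$. The support is $\{s:s_1+s_2+s_3=0\bmod3\}$. For $\varphi\in\Phi$, the bit $\varphi_1(a)\oplus\varphi_2(b)$ depends only on $a+b\bmod 3$. Hence $\varphi_1(a+1)\oplus\varphi_1(a)$ does not depend on $a$. Summing over the three values of $a$ shows that it is zero. By symmetry, every $T_i$ is constant, and (5) fails. Thus no codes attain full cooperation, although the cut-set bound allows it and the whole source is a $3$-additive common part.

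## VI. Conclusion

Additive common parts, and their extension to finite groups, determine exactly the rate at which separate terminals can generate uniform codewords of a group code. They also give matching conditions for transmitting an arbitrary source over a MAC when the input statistics approach the uniform distribution on a subgroup. We have not characterized $\kappa^*$ for every MAC. When $Q(C)<1$, condition (2) need not be tight, and we have not tried to optimize $c$.

## Appendix A: Proof of Theorem 1

The first lemma is a standard consequence of hypercontractivity. Let $u,v$ be functions on a finite set $\Omega$. Join two points of $\Omega$ if they have the same value of $u$ or the same value of $v$. Let $u\wedge v$ denote the function that returns the connected component.

**Lemma 1.** *Let $\mu$ have full support on $\Omega$, and put $w=u\wedge v$. There is $b\ge1$ such that the following holds for all $n$. If a function $F$ on $E\subseteq\Omega^n$ is both a function of $u(\mathbf x)$ and a function of $v(\mathbf x)$, then $F$ is a function of $w(\mathbf x)$ on a set $E^*\subseteq E$ with $\mu^n(E^*)\ge\mu^n(E)^b$.*

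*Proof.* We use the following result of Ahlswede and Gács [14]. If a finite pair $(U,V)$ has a trivial common part, there is $p\in(1,2)$ such that
$$\mathbb E[g(U)g'(V)]\le\|g(U)\|_2\,\|g'(V)\|_p$$
for all nonnegative $g,g'$. This inequality is preserved under independent products.

Given any value of $w$, the pair $(u,v)$ has a trivial common part. Choose one $p$ that works for all values of $w$, and put $\sigma=1/2+1/p>1$.

Condition on $w(\mathbf x)=\mathbf w$. Let $e_z$ be the conditional probability of $E\cap\{F=z\}$. Let $\alpha_z$ and $\beta_z$ be the conditional probabilities of its images under $u$ and $v$. Images for different $z$ are disjoint, so $\sum_z\alpha_z\le1$ and $\sum_z\beta_z\le1$. Also $e_z\le\alpha_z^{1/2}\beta_z^{1/p}$. Hölder's inequality gives $\sum_ze_z^{1/\sigma}\le1$, and therefore
$$\sum_ze_z\le\big(\max_ze_z\big)^{1-1/\sigma}.$$
For each $\mathbf w$, keep only a value $z$ with the largest $e_z$. The resulting set satisfies $\mu^n(E^*|\mathbf w)\ge\mu^n(E|\mathbf w)^b$, where $b=\sigma/(\sigma-1)$. Average over $\mathbf w$ and apply Jensen's inequality. ∎

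The second lemma is the main step. For $A\subseteq\Omega^n$, let $\mathfrak F(A)$ be the free group whose generators are the sequences in $A$. A map of letters $\Omega\to\widetilde\Omega$ induces a homomorphism $\mathfrak F(\Omega^n)\to\mathfrak F(\widetilde\Omega^n)$. For letters $\omega,\omega'$, write
$$\theta\equiv\theta'\pmod{\omega,\omega'}$$
if $\theta$ and $\theta'$ have the same image under the quotient map that identifies $\omega$ with $\omega'$. They then have the same image under every map of letters that takes equal values at $\omega$ and $\omega'$.

Fix distinct letters $\omega_1,\dots,\omega_r\in\Omega$, with $r\ge2$. Call a pair $(\mathbf x,\mathbf y)\in A\times A$ *linked in $A$* if there are $\theta_1,\dots,\theta_r\in\mathfrak F(A)$ such that
$$\theta_1=\mathbf x,\qquad\theta_2=\mathbf y,\qquad\theta_a\equiv\theta_b\pmod{\omega_a,\omega_b}\quad\text{for all }a\ne b.$$
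For example, with letters $1,2,3$ and $n=3$, these congruences hold for $\theta_1=(123)$, $\theta_2=(213)$ and $\theta_3=(123)(132)^{-1}(312)$. Each parenthesis here is a sequence.

**Lemma 2.** *Let $\mu$ have full support on $\Omega$. There is a PMF $\nu$ on $\Omega\times\Omega$, with both marginals $\mu$, whose support consists of the diagonal and the pairs $(\omega_1,\omega_2)$ and $(\omega_2,\omega_1)$, such that for all $n$ and all $A\subseteq\Omega^n$,*
$$\nu^n\{(\mathbf x,\mathbf y)\text{ is linked in }A\}\ge\mu^n(A)^{2^{r(r-1)/2}}.$$

The proof uses cube measures of the kind in [20]. Its last step is modeled on Moore's filling argument for simplicial groups [21, §17].

*Proof.* We use induction on $r$, for all $(\Omega,\mu)$ at once. We need the following form of Cauchy–Schwarz. If $Z'$ is a conditionally independent copy of $Z$ given a function $\pi(Z)$, then
$$\Pr\{Z\in E,\ Z'\in E\}=\mathbb E\big[\Pr\{Z\in E\mid\pi(Z)\}^2\big]\ge\Pr\{Z\in E\}^2. \tag{6}$$
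For an i.i.d. sequence and a map $\pi$ of letters, such a copy is obtained by copying each letter independently.

For $r=2$, let $\nu$ be the law of a letter and a conditionally independent copy, given its image after $\omega_1$ and $\omega_2$ are identified. Every pair in $A\times A$ of positive $\nu^n$-probability is linked. So (6) proves the claim.

Now let $r\ge3$ and $d=r-1$.

*Step 1: a larger alphabet.* We construct a random family of letters $\xi=(\xi_B)_{B\subseteq[d]}$. Draw $\xi_\emptyset\sim\mu$. For $j=1,\dots,d$, let $(\xi_{B\cup\{j\}})_{B\subseteq[j-1]}$ be a conditionally independent copy of $(\xi_B)_{B\subseteq[j-1]}$, given the images of all these letters after $\omega_j$ and $\omega_r$ are identified.

Let $\mu'$ be the law of $\xi$, and let $\Omega'$ be its support. At stage $j$, the new support consists of all pairs of points of the old support that have the same images. By induction on $j$, the set $\Omega'$ consists of exactly the families such that, whenever $j\notin B$,
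$$\xi_B\text{ and }\xi_{B\cup\{j\}}\text{ agree after }\omega_j\text{ and }\omega_r\text{ are identified.} \tag{7}$$

Define maps of letters $p_B:\Omega'\to\Omega$ by $p_B(\xi)=\xi_B$, and put
$$A'=\{\boldsymbol\xi\in(\Omega')^n:\ p_B(\boldsymbol\xi)\in A\text{ for all }B\subseteq[d]\}.$$
Applying (6) at each of the $d$ stages gives
$$(\mu')^n(A')\ge\mu^n(A)^{2^d}. \tag{8}$$

*Step 2: the induction hypothesis.* For $a\in[d]$, define a family $\omega'_a$ by
$$(\omega'_a)_B=\begin{cases}\omega_r,&a\in B,\\ \omega_a,&a\notin B.\end{cases}$$
These $d$ families are distinct and satisfy (7), so they are letters of $\Omega'$. Apply the induction hypothesis to $(\Omega',\mu')$ and these letters, obtaining $\nu'$. Let $\nu$ be the image of $\nu'$ under $p_\emptyset\times p_\emptyset$. It has the required marginals and support, and it does not depend on $n$ or $A$.

We have $2^d\cdot2^{d(d-1)/2}=2^{r(r-1)/2}$. By (8), it therefore suffices to show that if $(\mathbf x',\mathbf y')$ is linked in $A'$, then $(p_\emptyset\mathbf x',p_\emptyset\mathbf y')$ is linked in $A$.

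Let $\theta'_1,\dots,\theta'_d\in\mathfrak F(A')$ witness the first link. Put $\theta_a=p_\emptyset\theta'_a\in\mathfrak F(A)$ for $a\in[d]$. Since $p_\emptyset\omega'_a=\omega_a$, we have $\theta_a\equiv\theta_b\pmod{\omega_a,\omega_b}$ for distinct $a,b\in[d]$. It remains to construct $\theta_r$.

For nonempty $B\subseteq[d]$, choose $a\in B$ and put
$$\eta_B=p_B\theta'_a\in\mathfrak F(A).$$
This does not depend on the choice of $a$, because $p_B\omega'_a=p_B\omega'_b=\omega_r$ for $a,b\in B$.

By (7), the maps $p_B$ and $p_{B\cup\{j\}}$ coincide after $\omega_j$ and $\omega_r$ are identified. Apply this to $\theta'_j$ when $B=\emptyset$, and to $\theta'_a$ with $a\in B$ otherwise. Modulo $(\omega_j,\omega_r)$, we obtain
$$\theta_j\equiv\eta_{\{j\}},\qquad\eta_B\equiv\eta_{B\cup\{j\}}\quad(B\ne\emptyset,\ j\notin B). \tag{9}$$

*Step 3: the missing vertex.* Take variables $z_B$ for $B\subseteq[d]$. Define group words by $L_0(B)=z_B$ and
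$$L_j(B)=L_{j-1}(B)\,L_{j-1}(B\cup\{j\})^{-1},\qquad B\subseteq\{j+1,\dots,d\}.$$
The word $L=L_d(\emptyset)$ has two properties.

- The variable $z_\emptyset$ occurs exactly once. So, in any group, the equation $L=1$ determines $z_\emptyset$ uniquely from the other variables.
- Suppose that, for some $j$, we have $z_B=z_{B\cup\{j\}}$ for all $B\not\ni j$. Then every $L_j(B)$ equals $1$, and so $L=1$.

Set $z_B=\eta_B$ for $B\ne\emptyset$, and let $\theta_r\in\mathfrak F(A)$ be the solution for $z_\emptyset$. Fix $j\in[d]$, and identify $\omega_j$ with $\omega_r$. By (9) and the second property, the image of $\theta_j$ also solves the resulting equation. Uniqueness gives $\theta_r\equiv\theta_j\pmod{\omega_j,\omega_r}$. ∎

*Proof of Theorem 1.* Write $F(\mathbf s)=f(\mathbf s)K^m$ for $\mathbf s\in A$. If $T_K$ is injective on $\Sigma$, take $A^*=A$. Otherwise choose distinct letters $\omega_1,\omega_2$ with $T_K(\omega_1)=T_K(\omega_2)$, and enumerate the whole support as $\Sigma=\{\omega_1,\dots,\omega_r\}$.

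Extend $f$ to a homomorphism $\mathfrak F(\Sigma^n)\to G^m$. It maps $\mathfrak F(A)$ into $C^m$. Since $f$ is local, its $i$th component factors through the homomorphism induced by the map of letters $s\mapsto s_i$.

Let $(\mathbf x,\mathbf y)$ be linked in $A$, with witnesses $\theta_1,\dots,\theta_r$. Define $\varphi:\Sigma\to C^m$ by
$$\varphi(\omega_a)=f(\theta_a).$$
If $\omega_a$ and $\omega_b$ have the same $i$th component, then $\theta_a$ and $\theta_b$ have the same image under $s\mapsto s_i$. So $\varphi(\omega_a)$ and $\varphi(\omega_b)$ have the same $i$th component. Thus $\varphi$ is local, and each of its $m$ coordinates belongs to $\Phi$. Since $T_K(\omega_1)=T_K(\omega_2)$, it follows that
$$F(\mathbf x)=\varphi(\omega_1)K^m=\varphi(\omega_2)K^m=F(\mathbf y).$$

Take $\nu$ from Lemma 2 with $\mu=P$. Apply Lemma 1 on the support of $\nu$, with $u,v$ the two coordinates and $E$ the set of linked pairs. Here $u\wedge v$ is the image of either coordinate under the map $\pi$ that identifies $\omega_1$ with $\omega_2$. Projecting $E^*$ to the first coordinate gives a subset of $A$ on which $F$ is a function of $\pi(\mathbf s)$. This subset has probability at least $P^n(A)^{c_1}$, where $c_1$ depends only on $P$ and the enumeration.

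Now let $\pi_1,\dots,\pi_M$ be the identifications of all pairs of letters with equal $T_K$. Put $w_0=\mathrm{id}$ and $w_l=w_{l-1}\wedge\pi_l$. Then $w_M$ is equivalent to $T_K$.

Suppose $F$ is a function of $w_{l-1}(\mathbf s)$ on a subset of $A$. The preceding argument passes to a subset on which $F$ is also a function of $\pi_l(\mathbf s)$. Lemma 1 then passes to a subset on which $F$ is a function of $w_l(\mathbf s)$. At each passage, the new probability is at least a fixed power of the old one.

After $M$ rounds we obtain $A^*$. The total exponent depends only on $P$ and the partition of $\Sigma$ defined by $T_K$. Let $c$ be its maximum over the finitely many partitions of $\Sigma$. ∎

## Appendix B: Proof of Corollary 1

Define
$$\iota(\mathbf s)=-\log\Pr\big\{(J,F)=(J(\mathbf s),F(\mathbf s))\ \big|\ \mathbf T_K=T_K(\mathbf s)\big\},$$
so that $\mathbb E\,\iota(\mathbf S)=H(J,F|\mathbf T_K)$.

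Fix $j$ and $z\ge0$. Apply Theorem 1 to $f^j$ and $A=\{J=j,\ \iota\ge z\}$. Within each fiber of $\mathbf T_K$, the pair $(J,F)$ is constant on $A^*$. So $A^*$ has conditional probability at most $2^{-z}$ in every fiber. Hence $P^n(A)\le2^{-z/c}$.

With $p_j=\Pr\{J=j\}$, this gives
$$H(J,F|\mathbf T_K)\le\sum_j\int_0^\infty\min\{p_j,2^{-z/c}\}\,dz=c\,H(J)+c\log e.$$
Apply this inequality to $N$ independent blocks, concatenating the maps and the messages. Both entropies are multiplied by $N$, while $c$ is unchanged. Divide by $N$ and let $N\to\infty$. ∎

## Appendix C: Proof of Theorem 2

**Lemma 3.** *Let $\psi$ be uniform on $\Psi_n$. For $\mathbf s,\mathbf s'\in\Sigma^n$, there is a normal subgroup $D=D(\mathbf s,\mathbf s')$ of $C$ such that $\big(\psi(\mathbf s),\ \psi(\mathbf s)^{-1}\psi(\mathbf s')\big)$ is uniform on $C\times D$. Moreover, $T_D(\mathbf s)=T_D(\mathbf s')$.*

*Proof.* The map $\psi\mapsto(\psi(\mathbf s),\psi(\mathbf s'))$ is a homomorphism. So its value is uniform on a subgroup $\Lambda$ of $C\times C$. The constant maps show that $\Lambda$ contains the diagonal. Hence $D=\{u:(1,u)\in\Lambda\}$ is normal in $C$, and $\Lambda=\{(x,xu):x\in C,\ u\in D\}$.

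Finally, $\mathbf s\mapsto\varphi(\mathbf s(t))$ belongs to $\Psi_n$. So $\varphi(\mathbf s(t))D=\varphi(\mathbf s'(t))D$ for all $\varphi\in\Phi$ and all $t$. ∎

*Part 1.* Choose $\gamma>0$ such that $R\log|C/K|\le H(T_K)-2\gamma$ for all $K\ne C$. Let $\mathcal G$ be the set of $\mathbf s$ satisfying
$$\Pr\{\mathbf T_K=T_K(\mathbf s)\}\le2^{-n(H(T_K)-\gamma)}\quad\text{for all }K\ne C.$$
Then $g=P^n(\mathcal G)\to1$. For $\mathbf x\in C^m$, put $p_f(\mathbf x)=P^n\{\mathbf s\in\mathcal G:f(\mathbf s)=\mathbf x\}$.

By Lemma 3, $f(\mathbf s)=f(\mathbf s')$ with probability $|D(\mathbf s,\mathbf s')|^{-m}$ over the ensemble. The usual second-moment argument for hashing gives
$$\begin{aligned}
\mathbb E\Big(\sum_{\mathbf x}\big|p_f(\mathbf x)-g|C|^{-m}\big|\Big)^2
&\le|C|^m\,\mathbb E\sum_{\mathbf x}p_f(\mathbf x)^2-g^2\\
&=\sum_{\mathbf s,\mathbf s'\in\mathcal G}P^n(\mathbf s)P^n(\mathbf s')\big(|C/D(\mathbf s,\mathbf s')|^m-1\big)\\
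&\le\sum_{K\ne C}|C/K|^m\,2^{-n(H(T_K)-\gamma)}.
\end{aligned}$$
The last step uses the fact that $D(\mathbf s,\mathbf s')=K$ implies $T_K(\mathbf s)=T_K(\mathbf s')$. The bound tends to zero. Since $g\to1$, suitable deterministic maps $f$ exist.

*Part 2.* Choose $K\ne C$ and $\gamma>0$ with $R\log|C/K|=H(T_K)+3\gamma$. Let $\mathcal T$ be the set of values of $\mathbf T_K$ that have probability at least $2^{-n(H(T_K)+\gamma)}$. Then $|\mathcal T|\le2^{n(H(T_K)+\gamma)}$. By the Chernoff bound, $\Pr\{\mathbf T_K\notin\mathcal T\}\le2^{-\beta n}$ for some $\beta>0$.

Let $\mathbf X=f^J(\mathbf S)$ be the output. Call a coset $U$ of $K^m$ in $C^m$ *heavy* if
$$\Pr\{\mathbf X\in U\mid\mathbf T_K=\mathbf t\}\ge2^{-\gamma n}\quad\text{for some }\mathbf t\in\mathcal T.$$
There are at most $2^{n(H(T_K)+2\gamma)}$ heavy cosets. So the union $\mathcal L$ of the other cosets has measure at least $1-2^{-\gamma n}$ under the uniform PMF on $C^m$.

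Apply Theorem 1 to $f^j$ and $A_j=\{J=j,\ \mathbf T_K\in\mathcal T,\ \mathbf X\in\mathcal L\}$. In each fiber of $\mathbf T_K$, the set $A_j^*$ is mapped into a single coset that is not heavy. Hence $P^n(A_j)^c\le2^{-\gamma n}$. Summing over $j$ gives
$$\Pr\{\mathbf X\in\mathcal L\}\le2^{-\beta n}+2^{(\alpha-\gamma/c)n}.$$
The total variation distance is therefore at least $1-2^{-\gamma n}-2^{-\beta n}-2^{(\alpha-\gamma/c)n}$. Any positive $\alpha<\min\{\beta,\gamma/(2c)\}$ proves the claim. ∎

## Appendix D: Proof of Theorem 3

*Part 1.* By Lemma 3, over the ensemble, $f(\mathbf S)$ is uniform on $C^m$ and independent of $\mathbf S$. By the law of large numbers,
$$\frac1n\log\frac{P^n(\mathbf S|\mathbf T_K)\,W^m(\mathbf Y|f(\mathbf S))}{W_K^m(\mathbf Y|f(\mathbf S))}\longrightarrow\kappa I_K-H(S|T_K)\ge2\gamma$$
in probability, for each $K\in\mathcal K$. So the true sequence satisfies (3) with probability tending to one.

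Condition on $\mathbf S=\mathbf s$, $f(\mathbf s)=\mathbf x$ and $\mathbf Y=\mathbf y$. Let $\mathbf s'\ne\mathbf s$ and $K=D(\mathbf s,\mathbf s')$. Since $T_K(\mathbf s)=T_K(\mathbf s')$, the map $T_K$ is not injective, and so $K\in\mathcal K$.

By Lemma 3, $f(\mathbf s')$ is conditionally uniform on $\mathbf xK^m$. Therefore $W_K^m(\mathbf y|f(\mathbf s'))=W_K^m(\mathbf y|\mathbf x)$, and this positive number is the conditional mean of $W^m(\mathbf y|f(\mathbf s'))$. By Markov's inequality, $\mathbf s'$ satisfies (3) with conditional probability at most
$$2^{-n\gamma}P^n\big(\mathbf s'\mid T_K(\mathbf s)\big).$$
Sum over all $\mathbf s'$ with $D(\mathbf s,\mathbf s')=K$, and then over $K$. Some wrong sequence satisfies (3) with probability at most $|\mathcal K|2^{-n\gamma}$.

Finally, $Q_f$ is the mean, over the source, of the empirical distribution of $f(\mathbf S)$. Convexity and the law of large numbers give $\mathbb E\|Q_f-Q_C\|_1\to0$. Hence there are deterministic codes for which the error probability and $\|Q_f-Q_C\|_1$ both tend to zero.

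*Part 2.* Put $\mathbf U(l)=[\mathbf X(l)]_K$ and $J=\{l:\mathbf X(l)\in C\}$. Subadditivity of entropy and concavity of $h$ give $H(J)\le m\,h(Q_f(C))$.

For a set $j\subseteq[m]$, let $f^j$ retain the coordinates of $f$ in $j$. Terminal $i$ replaces any letter outside $G_i$ by the identity. This map is local, and it takes values in $C^{|j|}$ on $\{J=j\}$. The pair $(J,F)$ of Corollary 1 is then equivalent to $\mathbf U$. Thus
$$H(\mathbf U|\mathbf T_K)\le c\,m\,h(Q_f(C)).$$

By Fano's inequality,
$$\begin{aligned}
nH(S|T_K)&\le I(\mathbf S;\mathbf Y|\mathbf T_K)+o(n)\\
&\le H(\mathbf U|\mathbf T_K)+I(\mathbf S;\mathbf Y|\mathbf T_K,\mathbf U)+o(n).
\end{aligned}$$
Since the channel is memoryless,
$$I(\mathbf S;\mathbf Y|\mathbf T_K,\mathbf U)\le\sum_{l=1}^m\big[H(\mathbf Y(l)|\mathbf U(l))-H(\mathbf Y(l)|\mathbf X(l))\big]\le m\,I_K(Q_f).$$
The last step holds because $H(Y|[X]_K)$ is concave in the input PMF and $H(Y|X)$ is linear. Dividing by $n$ and passing to the limit gives (2).

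For $Q=Q_C$ we have $h(Q(C))=0$. The two parts then give the stated infimum. ∎

## Appendix E: Proofs of Corollaries 2–4

*Corollary 2.* Put $\kappa_0=H(S)/I^*$. Since $I_K=I^*-I([X]_K;Y)$, condition (4) is equivalent to
$$H(S|T_K)\le\kappa_0I_K\quad\text{for all }K. \tag{10}$$
If (10) holds, then $I_K>0$ for $K\in\mathcal K$, and part 1 of Theorem 3 applies to every $\kappa>\kappa_0$.

Conversely, suppose $\kappa^*=\kappa_0$. Take codes achieving $\kappa_0$, and pass to a subsequence on which $Q_f\to Q$. The standard converse gives $H(S)\le\kappa_0I(X;Y)$ for $X\sim Q$. So $Q$ achieves $I^*$, and hence $Q=Q_C$. Now (2) gives (10). ∎

*Corollary 3.* The lower bound is part 1 of Theorem 3. For the upper bound, we first show that $I_K(Q)\le I_K$ for every $Q$.

Given $[X]_K=*$, the input and output are independent. Given $[X]_K=xK$, the mutual information is $H(Y)-H(N)$. This is concave in the input PMF on $xK$. It is also invariant under left multiplication of the input by elements of $K$, which act transitively on $xK$. So the uniform PMF on $xK$ maximizes it. By translation, the maximum is the same for every coset, and it equals $I_K$.

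For any achievable $\kappa$, pass to a subsequence with convergent input statistics. Then (2) gives $H(S|T_K)\le\kappa(I_K+c)$. The claim follows with $c'=c/\eta$, where $\eta$ is the least positive value of $H(S|g(S))$ over functions $g$ on $\Sigma$. ∎

*Corollary 4.* Suppose $V$ is equivalent to $Z=\sum_i\varphi_i(S_i)$. Let each terminal apply the same linear source code for $Z$ to $\varphi_i(\mathbf S_i)$, as in [8], [9]. The channel adds the codewords. This achieves every ratio above $H(Z)/\log q$, and hence the limiting ratio.

Conversely, consider reliable codes with $m\log q=nH(V)+o(n)$. Fano's inequality gives $H(\mathbf V|\mathbf Y)=o(n)$. Therefore
$$H(\mathbf Y|\mathbf V)=H(\mathbf Y)+H(\mathbf V|\mathbf Y)-nH(V)=o(n).$$
Let $J$ be the rank of $\mathbf Y$ when output sequences are listed in decreasing order of probability given $\mathbf V$. The channel is deterministic, so $J$ is a function of $\mathbf S$. We have $\mathbb E\log J\le H(\mathbf Y|\mathbf V)$. Comparison with the PMF proportional to $1/j$ gives
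$$H(J)\le\mathbb E\log J+\log\sum_{j\le q^m}\frac1j=o(n).$$

Add a terminal $k+1$ that observes $V$. Given $J$, it can output $-\mathbf Y$. Apply Corollary 1 to this enlarged source, with
$$C=\Big\{x\in\mathbb F_q^{k+1}:\sum_ix_i=0\Big\},\qquad K=\{x\in C:x_{k+1}=0\}.$$
Here $F$ is equivalent to $\mathbf Y$, so $H(\mathbf Y|\mathbf T_K)=o(n)$. Hence
$$nH(V|T_K)\le H(\mathbf Y|\mathbf T_K)+H(\mathbf V|\mathbf Y)=o(n),$$
and $V$ is a function of $T_K$.

On the other hand, $T_K$ is equivalent to
$$\big(-\varphi_{k+1}(V)\big)_{\varphi\in\Phi}=\sum_{i=1}^k\big(\varphi_i(S_i)\big)_{\varphi\in\Phi},$$
which is a function of $V$. This sum is therefore equivalent to $V$. ∎
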